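\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\err}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{A Logarithmic Law for Diffusion Policies\\ with Action-Dependent Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion policy with a $K$-Lipschitz drift and noise covariance between $\kappa I$ and $\Lambda I$ misses any set of $J$ optimal actions in $\R^d$ by at least $c_J/K$ in mean square. We ask how the best constant $c_J$ depends on $J$. When the volatility does not depend on the action, the answer is the volumetric rate $J^{-2/d}$. When it may depend on the action, we prove that $c_J=J^{-\beta+o(1)}$, where $\beta$ depends only on $d$ and $\Lambda/\kappa$, and that
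\[
(d+1)^{\beta}=\Lambda/\kappa\quad\text{up to factors polynomial in $d$ and $\log(e\Lambda/\kappa)$.}
\]
Thus $\beta\sim\log_{d+1}(\Lambda/\kappa)$ for large ratios, and a ratio polynomial in $d$ gives an exponent that does not decay with the dimension. Moreover, $\beta>2/d$ whenever $\Lambda>\kappa$, while for $d\ge3$ an isotropic volatility cannot exceed the exponent $2/(d-2)$ at any ratio. As a consequence, there are fixed reward functions for which action-dependent volatility improves the power of $K$ in the value gap. The upper bound repeatedly rounds the accumulated noise to the vertices of a simplex. The lower bound uses the partition argument behind higher-order Cheeger inequalities.
\end{abstract}

\section{Introduction}

In continuous-action reinforcement learning (RL), a stochastic policy loses value whenever its own noise moves the action away from the optimal ones. A diffusion policy draws the action as the endpoint of a stochastic differential equation, so this loss is governed by two coefficients, the drift and the volatility. Both can be parameterized, and learned noise levels are common in generative modeling \cite{ND}.

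Vu, Xu, Zhang and Zhang \cite{VXZZ} determined what the drift contributes. If it is $K$-Lipschitz and the noise covariance lies between $\kappa I$ and $\Lambda I$, then the mean squared distance from the action to any $J$ points is at least $c_J/K$, wherever the points lie. Mean reversion attains the order $1/K$. Measured in $K$ alone, the volatility therefore appears not to matter.

Their lower bound has two proofs, however. For additive noise, a density estimate gives $c_J\gtrsim J^{-2/d}$. For action-dependent noise, they use an estimate of Krylov, which gives a smaller and unspecified power of $J$. We ask whether this discrepancy is real:
\begin{enumerate}
\item \textbf{Benefit of the volatility.} Can a volatility confined to a fixed band make better use of many optimal actions than additive noise can?
\item \textbf{Size of the benefit.} If so, how does the gain depend on the width of the band and on the action dimension?
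\end{enumerate}
The answer depends on behavior at all small scales. It also depends on rare events, since a single large miss can dominate a mean squared error.

\subsection{Our contributions}
Write $\rho=\Lambda/\kappa$.

First, we show that the best possible error is $K^{-1}J^{-\beta+o(1)}$, uniformly in $K$, for an exponent $\beta=\beta_d(\rho)$ that does not depend on the horizon or the initial law (Theorem~\ref{thm:exponent}).

Second, we determine $(d+1)^\beta$ up to factors polynomial in $d$ and $\log(e\rho)$ (Theorem~\ref{thm:law}). This is our main result. Up to those factors, multiplying the number of optimal actions by $d+1$ divides the best possible error by $\rho$.

Third, we show that every band with $\Lambda>\kappa$ improves on additive noise (Proposition~\ref{prop:strict}), and that large improvements require anisotropic noise when $d\ge3$ (Proposition~\ref{prop:iso}).

Fourth, we construct fixed bandit problems in which the two kinds of volatility have different convergence rates in $K$ (Corollary~\ref{cor:bandit}).

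\subsection{Related literature}

\paragraph{Diffusion policies.}
The model, the clipped loss and the rescaling of a final time window of length about $1/K$ are taken from \cite{VXZZ}. For $d\ge2$, the proof of their Proposition 3.3, run with well-separated test points, gives $\beta\le(2+\nu)/d$, where $\nu$ is the unspecified exponent in Krylov's estimate. They also show that unbounded volatility can break the $1/K$ law. All volatilities below are bounded.

\paragraph{Controlled martingales and singular parabolic measures.}
Localization near one point is well studied \cite{AT,GPZ,AZ}. A uniformly elliptic martingale can end in a ball of radius $u$ with probability of order $u^{2\alpha}$ and no more, where $\alpha$ is a nonlinear eigenvalue. A union bound gives $\beta\le1/\alpha\le2\rho/d$, and $1/\alpha$ grows like a power of $\rho$; see \cite[(1.10)--(1.11)]{AZ}. We replace this power by a logarithm, with the sharp leading constant. Fabes and Kenig \cite{FK} showed that the law of a uniformly elliptic diffusion at a fixed time can be singular, and Kaufman and Wu \cite{KW} constructed parabolic measures carried by sets of arbitrarily small dimension. Small Hausdorff dimension does not by itself control a mean squared error, and we know of no earlier determination of the growth of $\beta$.

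\paragraph{Quantization, partitioning and mimicking.}
The counting in Lemma~\ref{lem:tree} adapts the quantization theory of self-similar measures \cite{GL}. The rounding martingale is a Brownian version of pipage rounding \cite{AS}. Lemma~\ref{lem:partition} is the argument of Lee, Oveis Gharan and Trevisan \cite[Section 3]{LOT}, applied to affine functions in place of graph eigenvectors. Proposition~\ref{prop:strict} uses the classical device of Riesz products. We also use the parabolic Harnack inequality \cite{KS,Wang} and the mimicking theorem \cite{Gy,BS}.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:cons} compares classes of volatilities. Section~\ref{sec:concl} lists limitations. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open ball, and $n=d+1$. The constants $c,C>0$ may change between occurrences. They never depend on $K$ or $J$, and in Appendices~\ref{app:simplex} and~\ref{app:lower} they are absolute.

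\section{Preliminaries on diffusion policies and elliptic martingales}\label{sec:prelim}

\paragraph{Diffusion policies.}
Fix $d\ge1$, $0<\kappa\le\Lambda$, $T>0$, $R>0$, and a law $\mu_0$ on $\R^d$ with finite moments of all orders, such as a Gaussian. We suppress the state of the environment. A \emph{$K$-policy} is the law of $a_T$, where
\begin{equation}\label{eq:sde}
da_t=f(t,a_t)\,dt+\sigma(t,a_t)\,dB_t,\qquad a_0\sim\mu_0 .
\end{equation}
Here $f(t,\cdot)$ is $K$-Lipschitz, $f(\cdot,0)$ is integrable, $\kappa I\preceq\sigma\sigma^\top\preceq\Lambda I$, and \eqref{eq:sde} has a unique weak solution. The noise is \emph{additive} if $\sigma$ depends only on $t$, and \emph{isotropic} if $\sigma\sigma^\top$ is everywhere a multiple of $I$. Define
\[
\cE(K,J):=\inf\Big\{\E\big[\dist(a_T,\cZ)^2\wedge R^2\big]:\ \text{$K$-policies},\ \cZ\subset\R^d,\ |\cZ|\le J\Big\}.
\]

This quantity is the best possible lower bound on the value gap in the setting of \cite[Theorem 3.4]{VXZZ}, at horizon $T$. Indeed, suppose that every optimal action set $A^\star(x)$ has at most $J$ points and that
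\[
V^\star(x)-Q^\star(x,a)\ge\dist(a,A^\star(x))^2\wedge R^2 .
\]
Then the first decision alone loses at least $\cE(K,J)$. Conversely, bandits with reward $-(\dist(a,\cZ)^2\wedge R^2)$ have gaps arbitrarily close to $\cE(K,J)$.

\paragraph{Elliptic martingales.}
Put
\[
\rho=\Lambda/\kappa,\qquad\eta=\rho^{-1/2},\qquad L=\log(e\rho).
\]
A continuous martingale $(M_t)_{0\le t\le1}$ in $\R^d$ is \emph{admissible} if $d\langle M\rangle_t=\Gamma_t\,dt$ with $\eta^2I\preceq\Gamma_t\preceq I$. The exponential martingale inequality and a $\frac12$-net of the sphere give
\begin{equation}\label{eq:tail}
\Pp\Big(\sup_{t\le1}\|M_t-M_0\|\ge u\Big)\le5^de^{-u^2/8}.
\end{equation}
If $\tau$ is a stopping time and $s=\sqrt{1-\tau}>0$, then $s^{-1}(M_{\tau+s^2t}-M_\tau)$ is again admissible, conditionally on $\cF_\tau$. Define
\begin{equation}\label{eq:beta}
\err(J):=\inf\E\big[\dist(M_1,\cZ)^2\wedge1\big],\qquad
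\beta=\beta_d(\rho):=\limsup_{J\to\infty}\frac{\log(1/\err(J))}{\log J},
\end{equation}
where the infimum is over admissible $M$ with $M_0=0$ and sets with $|\cZ|\le J$. Brownian motion and a cubic grid in $[-\log J,\log J]^d$ show that $\beta\ge2/d$. Equality holds when $\rho=1$, since $M_1$ is then Gaussian.

\section{Localization on finitely many actions}\label{sec:main}

\subsection{The localization exponent}

The first theorem separates the roles of the two coefficients. The drift supplies the factor $1/K$, and the volatility determines the power of $J$.

\begin{thm}[Existence of the exponent]\label{thm:exponent}
The number $\beta$ is finite, and the upper limit in \eqref{eq:beta} is a limit. For every $\eps>0$ there is $C=C(\eps,d,\kappa,\Lambda,T,R,\mu_0)$ such that
\[
\frac{J^{-\beta-\eps}}{CK}\le\cE(K,J)\le\frac{C\,J^{-\beta+\eps}}{K}
\qquad\text{for all }J\ge1,\ K\ge2/T .
\]
The upper bound is achieved with a linear drift and a volatility that is locally Lipschitz in the action.
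\end{thm}

The proof is in Appendix~\ref{app:exponent}. Its main step shows that one good target set, for one large $J$, can be reused at all smaller scales.

\begin{thm}[Logarithmic law]\label{thm:law}
There is an absolute constant $C$ such that, for all $d\ge1$ and $\rho\ge1$,
\[
\frac{\rho}{C\,d^4L^4}\ \le\ (d+1)^{\beta_d(\rho)}\ \le\ C\,d^7L\,\rho .
\]
In particular, for each fixed $d$,
\[
\beta_d(\rho)=\frac{\log\rho}{\log(d+1)}+O(\log\log\rho)\qquad\text{as }\rho\to\infty .
\]
\end{thm}

The two inequalities are Propositions~\ref{prop:simplex} and~\ref{prop:lower}.

\subsection{Upper bound on the error by simplex rounding}

\begin{prop}\label{prop:simplex}
We have $(d+1)^\beta\ge\rho/(Cd^4L^4)$ with $C$ absolute.
\end{prop}

The proof is in Appendix~\ref{app:simplex}. We regard the noise as an unavoidable part $\eta W$ plus a part that we control. A point inside a small simplex can be driven quickly to one of its $d+1$ vertices by a martingale that moves parallel to the edges. During this time, the unavoidable noise produces a new error of order $\eta$. We round that error to a smaller simplex in the remaining time, and repeat. Each round multiplies the number of endpoints by $d+1$ and the squared error by roughly $\eta^2=1/\rho$.

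\subsection{Matching lower bound on the error}

\begin{prop}\label{prop:lower}
There is an absolute constant $C$ such that, for every integer $k\ge1$,
\[
\err(J)\ge\tfrac12\,(Cd^7L\rho)^{-k}\qquad\text{whenever }J<(d+1)^k .
\]
Hence $(d+1)^\beta\le Cd^7L\rho$.
\end{prop}

The proof is in Appendix~\ref{app:lower}. Here $d+1$ appears as the dimension of the space of affine functions. Ellipticity bounds the covariance of $M_1$ from below, and this forces $M_1$ to enter each of $d+1$ disjoint regions to a mean squared depth of roughly $1/\rho$. One of these regions contains at most $J/(d+1)$ targets. We stop the martingale inside it and apply induction.

\begin{rmk}[Dependence on the dimension]
If $\rho=d^s$ with $s>4$, then $s-4-o(1)\le\beta\le s+7+o(1)$ as $d\to\infty$. A polynomially wide band therefore gives an exponent bounded away from zero, whereas the additive exponent $2/d$ vanishes. Polynomial width is also necessary, by the bound $\beta\le2\rho/d$ recalled in the introduction.
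\end{rmk}

\begin{rmk}[A fixed number of targets]\label{rmk:stairs}
For fixed $d$ and $J$, the same arguments give
\[
\err(J)=\rho^{-1-\lfloor\log_{d+1}J\rfloor+o(1)}\qquad\text{as }\rho\to\infty .
\]
The lower bound is Proposition~\ref{prop:lower}, and the upper bound is proved at the end of Appendix~\ref{app:simplex}. For martingales, extra targets thus improve the power of $\rho$ exactly when their number reaches a power of $d+1$.
\end{rmk}

\section{Comparison of volatility classes}\label{sec:cons}

Theorem~\ref{thm:law} is informative for wide bands. Narrow bands also change the exponent.

\begin{prop}[Every band helps]\label{prop:strict}
If $\rho>1$, then $\beta_d(\rho)>2/d$.
\end{prop}

Simplex rounding uses the direction of the noise as well as its size. For $d\ge3$, controlling the size alone is not enough.

\begin{prop}[Isotropic noise]\label{prop:iso}
Let $d\ge3$ and $\eps>0$. For every $\rho$ there is $c>0$ such that every $K$-policy with isotropic noise and $K\ge2/T$ satisfies
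\[
\E\big[\dist(a_T,\cZ)^2\wedge R^2\big]\ge\frac cK\,J^{-2/(d-2)-\eps}\qquad\text{whenever }|\cZ|\le J .
\]
\end{prop}

In the definition of $\cE(K,J)$, the target set may depend on $K$. The gain also appears for a single reward function.

\begin{cor}[Different rates in $K$ on a fixed problem]\label{cor:bandit}
Let $\rho>1$ and $0<p<p'<p\,d\beta/2$. There is a countable compact set $\cZ\subset\R^d$ such that, in the bandit with reward $-(\dist(a,\cZ)^2\wedge R^2)$, the following hold for all large $K$:
\begin{itemize}
\item[(i)] every $K$-policy with additive noise has value gap at least $cK^{-1-p}$;
\item[(ii)] some $K$-policy has value gap at most $CK^{-1-p'}$.
\end{itemize}
\end{cor}

By Proposition~\ref{prop:strict}, such pairs $(p,p')$ exist for every $\rho>1$. By Theorem~\ref{thm:law}, any given pair is allowed once $\rho$ is large. The set $\cZ$ must be infinite, by \cite[Proposition 3.3]{VXZZ}. The three results are proved in Appendix~\ref{app:cons}.

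\section{Conclusion}\label{sec:concl}

The difference between the two lower bounds of \cite{VXZZ} reflects a real difference in expressivity. With additive noise the exponent of $J$ is $2/d$, and with action-dependent noise it grows like $\log_{d+1}(\Lambda/\kappa)$.

These results have limitations. The upper bounds hold for specially arranged target sets, which is what sharpness of a bound uniform over $\cZ$ requires, and their prefactors depend on $d$ and $\rho$. We have no bound on the Lipschitz constants of our volatilities that is uniform in $J$, so the finite-sample theory of \cite{VXZZ} does not cover them. Finally, we have not computed $\beta_d(\rho)$ exactly for any $\rho>1$.

\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Iterating a rounding rule}

Both upper bounds come from repeating a single step at smaller and smaller scales.

\begin{defn}\label{def:rule}
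Let $b>0$ and $\theta=1/(1+b)$. A \emph{rule of order $b$} consists of numbers $r\in(0,1]$, $q_*>0$ and $S<1$, and a countable family of labels $(y_i,q_i)\in\R^d\times[q_*,\frac12]$, with two properties.
\begin{itemize}
\item[(a)] The number of labels with $\|y_i\|\le u$ is $O((1+u)^d)$.
\item[(b)] For every law $\nu$ on $\{\|x\|\le r\}$ there are an admissible $M$ with $M_0\sim\nu$, a stopping time $\tau$ of $M$, and a label $I$ determined by the path up to $\tau$, such that
\[
1-\tau=q_I^2,\qquad\|M_\tau-y_I\|\le rq_I,\qquad\sum_i\big(\Pp(I=i)\,q_i^2\big)^\theta\le S .
\]
\end{itemize}
\end{defn}

\begin{lem}\label{lem:tree}
Suppose that a rule of order $b$ exists, and let $\xi$ be a random vector with finite moments of all orders. Then there is an admissible $M$ with $M_0=\xi$ such that, for every $J\ge1$, some set $\cZ$ with $|\cZ|\le J$ satisfies
\[
\E\dist(M_1,\cZ)^2\le CJ^{-b}.
\]
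The constant depends only on the rule and on a bound for one sufficiently high moment of $\xi$. In particular, $\err(J)\le CJ^{-b}$ and $\beta\ge b$.
\end{lem}

\begin{proof}
\textbf{Step 1: construction.}
We construct $M$ together with a random sequence of letters. Each finite word $\omega$ has a center $Y_\omega$ and a scale $Q_\omega$, given by
\[
Y_\varnothing=0,\quad Q_\varnothing=1,\qquad Y_{\omega i}=Y_\omega+Q_\omega y_i,\quad Q_{\omega i}=Q_\omega q_i .
\]
The first letter is special. It is the pair $(y,1)$, where $y$ is the point of $rd^{-1/2}\mathbb Z^d$ nearest to $\xi$. All later letters are labels of the rule.

We maintain the following property: on the event that the sequence starts with a nonempty word $\omega$, the offset $(M_{1-Q_\omega^2}-Y_\omega)/Q_\omega$ has norm at most $r$. Let $\nu_\omega$ be the law of the offset given this event. Take the martingale that the rule provides for $\nu_\omega$, and condition it on starting at the actual offset. Scale space by $Q_\omega$ and time by $Q_\omega^2$, and continue $M$ with this process until the stopping time of the rule. Its label is the next letter, and the property is preserved.

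The remaining time shrinks by a factor of at least $4$ at each step. This defines $M$ on $[0,1)$. It is bounded in $L^2$, so it extends to an admissible martingale on $[0,1]$.

\textbf{Step 2: summability.}
Let $w_\omega=\Pp(\omega)Q_\omega^2$, where $\Pp(\omega)$ is the probability that the sequence starts with $\omega$. A moment of $\xi$ of order larger than $(d+2)/\theta$ gives $\sum_iw_i^\theta(1+\|y_i\|^2)\le C$, the sum being over first letters. For nonempty $\omega$,
\[
\sum_iw_{\omega i}^\theta\le S\,w_\omega^\theta,\qquad
\sum_iw_{\omega i}^\theta(1+\|y_i\|^2)\le C\,w_\omega^\theta .
\]
The first inequality is (b). The second follows from (a) and \eqref{eq:tail}, since the label $i$ requires a rescaled displacement of at least $\|y_i\|-2$. Summing a geometric series over the length of $\omega$ gives
\[
\sum_{\omega,i}w_{\omega i}^\theta(1+\|y_i\|^2)\le W
\]
for a constant $W$ with the stated dependence.

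\textbf{Step 3: the target set.}
For $\eps>0$ let $\cZ=\{0\}\cup\{Y_\omega:w_\omega\ge\eps\}$. Then $|\cZ|\le1+W\eps^{-\theta}$. Almost every sequence has a shortest nonempty prefix $\omega i$ with $w_{\omega i}<\eps$, and for this prefix $Y_\omega\in\cZ$. Moreover,
\[
\E\big[\|M_1-Y_\omega\|^2\,\big|\,\omega i\big]\le3Q_\omega^2\|y_i\|^2+3(1+d)Q_{\omega i}^2\le CQ_{\omega i}^2(1+\|y_i\|^2).
\]
Therefore
\[
\E\dist(M_1,\cZ)^2\le C\sum_{w_{\omega i}<\eps}w_{\omega i}(1+\|y_i\|^2)\le CW\eps^{1-\theta}.
\]
For $J\ge2$ take $\eps=(W/(J-1))^{1/\theta}$ and note that $(1-\theta)/\theta=b$. For $J=1$ take $\cZ=\{0\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:simplex}}\label{app:simplex}

Let $C_0\ge1$ be a large absolute constant, and put
\[
N=\lceil C_0dL^2\rceil,\qquad\ell=\frac1{4\sqrt N},\qquad r=\frac\ell d,\qquad q=20dN\eta .
\]
Then $rq=5\eta\sqrt N$. We show that $n^\beta\ge1/(4q^2)$, which proves the proposition. This is trivial if $q\ge\frac12$, so assume $q<\frac12$. Define $b>0$ by $n^b=1/(4q^2)$ and let $\theta=1/(1+b)$. Since $b\le\log_2\rho$, we have $1/\theta\le2L$. By Lemma~\ref{lem:tree}, it suffices to construct a rule of order $b$.

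\textbf{Step 1: rounding.}
Let $v_1,\dots,v_n$ be the vertices of a regular simplex centered at $0$ with circumradius $\ell$. Its inradius is $r$. Start a process $X$ from any law on $\{\|x\|\le r\}$.

As long as $X$ is not at a vertex, choose two of its positive barycentric coordinates, say $i$ and $j$. Run a one-dimensional Brownian motion with variance $\frac12$ per unit time in the direction of $v_i-v_j$, until one of these two coordinates vanishes. The other coordinates do not change. After at most $d$ such moves, $X$ reaches a vertex at some time $\zeta$, and it stays there.

Both $X_t$ and $\|X_t\|^2-\frac12(t\wedge\zeta)$ are martingales, and $\|X_t\|\le\ell$. So the conditional expectation of the time remaining until $\zeta$ is always at most $2\ell^2$. Iterating Markov's inequality gives $\Pp(\zeta>4\ell^2j)\le2^{-j}$. With $j=2N$,
\[
\Pp(\zeta>\tfrac12)\le e^{-N}.
\]

\textbf{Step 2: the rule.}
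Let $M=X+\eta W$, with $W$ an independent standard Brownian motion in $\R^d$. Since $\eta^2\le\frac12$, this martingale is admissible. Take $\tau=1-q^2$, and give every label the scale $q$.

If $M_\tau$ is within $rq$ of a vertex, label it by such a vertex. Otherwise label it by the nearest point $y\in\eta\mathbb Z^d$, which is within $\eta\sqrt d/2\le rq$. By \eqref{eq:tail} and $N\ge d$, we have $\Pp(\|W_\tau\|>5\sqrt N)\le e^{-N}$. Hence a lattice label is used with probability at most $2e^{-N}$.

\textbf{Step 3: the sum.}
The lattice label $y$ requires $\|M_\tau-M_0\|\ge\|y\|-1$. Its probability therefore satisfies
\[
p_y\le\min\big\{2e^{-N},\,5^de^{-(\|y\|-1)_+^2/8}\big\}\le4^de^{-N/2}e^{-\|y\|^2/32},
\]
where we took the geometric mean and used $(\|y\|-1)_+^2\ge\|y\|^2/2-1$. Comparing the sum in each coordinate with a Gaussian integral,
\[
\sum_{y\in\eta\mathbb Z^d}p_y^\theta\le e^{-\theta N/2}\Big(\frac{48}{\eta\sqrt\theta}\Big)^d\le\theta .
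\]
The last inequality holds for large $C_0$, because $\theta N/2\ge C_0dL/4$, while $\log(1/\eta)$ and $\log(1/\theta)$ are at most $CL$.

By H\"older's inequality, the $\theta$-th powers of the $n$ vertex probabilities sum to at most $n^{1-\theta}=n^{b\theta}$. So the sum in Definition~\ref{def:rule} is at most
\[
q^{2\theta}(n^{b\theta}+\theta)\le(q^2n^b)^\theta(1+\theta)\le(e/4)^\theta<1 .
\]
This proves the proposition.\qed

\medskip
For the upper bound in Remark~\ref{rmk:stairs}, let $k=\lfloor\log_nJ\rfloor$. Run $\eta W$ from $0$ until time $1-q^2$, and then apply $k$ rescaled rounds of the rule. Except on an event of probability $2(k+1)e^{-N}$, at time $1-q^{2(k+1)}$ the process is within $q^{k+1}$ of one of $n^k$ fixed points. Thus
\[
\err(J)\le(d+1)q^{2(k+1)}+2(k+1)e^{-N}=\rho^{-(k+1)+o(1)}.
\]

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The following lemma is proved by the method of \cite[Section 3]{LOT}. We include the argument for completeness.

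\begin{lem}\label{lem:partition}
Let $X$ be a square-integrable random vector in $\R^d$ with $\Cov(X)\succeq s^2I$, $s>0$. There are $n=d+1$ disjoint open sets $S_1,\dots,S_n$ such that
\[
\E\dist(X,S_i^c)^2\ge c\,s^2n^{-6}\qquad\text{for every }i .
\]
\end{lem}

\begin{proof}
The map $x\mapsto\Cov(X)^{-1/2}(x-\E X)$ is $s^{-1}$-Lipschitz. So we may assume that $\E X=0$, $\Cov(X)=I$ and $s=1$. Define
\[
F(x)=(1,x)\in\R^n,\qquad\widehat F=F/\|F\|,\qquad m(dx)=\|F(x)\|^2\,\Pp(X\in dx).
\]
Then $\E[F(X)F(X)^\top]=I_n$, and $m$ has total mass $n$. The \emph{mass} of a subset of $\R^n$ will mean the $m$-measure of its preimage under $\widehat F$.

Consider a cube of side $1/(4n)$ in $\R^n$. Its squared diameter is $\Delta^2=1/(16n)$. If it contains a unit vector $u$, then $\langle u,\widehat F\rangle\ge1-\Delta^2/2$ on its preimage. Since $\E\langle u,F(X)\rangle^2=1$, every such cube has mass at most $(1-\Delta^2)^{-1}\le1+1/(8n)$.

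Tile $\R^n$ by a uniformly shifted grid of these cubes. The \emph{core} of a cube is the set of its points at distance at least $\delta=1/(32n^3)$ from its boundary. A given point lies outside all cores with probability at most $8n^2\delta=1/(4n)$. So we can fix a shift for which the cores have total mass at least $n-\frac14$.

We now form groups of cubes one at a time. If an unused core has mass at least $\frac12$, its cube forms a group. Otherwise we collect unused cubes, in decreasing order of core mass, until their cores first reach total mass $\frac12$. Each group has core mass between $\frac12$ and $1+1/(8n)$. After at most $n-1$ groups, the unused core mass is at least
\[
n-\tfrac14-(n-1)\big(1+\tfrac1{8n}\big)>\tfrac12 ,
\]
so $n$ groups can be formed.

Let $S_i$ be the preimage of the union of the open cubes in group $i$. If $\widehat F(x)$ lies in a core of this group and $y\notin S_i$, then
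\[
\delta\le\|\widehat F(x)-\widehat F(y)\|\le\frac{2\|x-y\|}{\|F(x)\|}.
\]
So $\dist(x,S_i^c)\ge\delta\|F(x)\|/2$ for these $x$, and $\E\dist(X,S_i^c)^2\ge\delta^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $A$ with $A^2=C_1(d+L)$, where the absolute constant $C_1$ is so large that $5^de^{-A^2/32}\le\eta^4/1024$. For $J\ge0$ define
\[
\err_A(J)=\inf\E\Big[\big(\dist(M_1,\cZ)^2\wedge1\big)\,\mathbf 1\big\{\sup_t\|M_t\|<A\big\}\Big],
\]
with the same infimum as in \eqref{eq:beta} and $\dist(x,\varnothing)=\infty$. Then $\err\ge\err_A$ and $\err_A(0)\ge\frac12$. It suffices to prove that
\begin{equation}\label{eq:rec}
\err_A(J)\ge\frac{c\,\eta^2}{n^6(d+L)}\,\err_A\big(\lfloor J/n\rfloor\big),
\end{equation}
because $n^6(d+L)\le Cd^7L$, and $k$ iterations reduce any $J<n^k$ to $0$. Fix $M$ and $\cZ$.

\textbf{Step 1: a region with few targets.}
Let $G=\{\sup_t\|M_t\|<A/2\}$. By \eqref{eq:tail}, $\Pp(G^c)\le\eta^4/1024$. For a unit vector $u$, put $X=\langle u,M_1\rangle$ and $\bar x=\E[X\mid G]$. We have $\E X=0$ and $\eta^2\le\E X^2\le1$, so $|\bar x|\le2$. It\^o's formula gives $\E X^4\le3$. By the Cauchy--Schwarz inequality,
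\[
\operatorname{Var}(X\mid G)\ge\E[(X-\bar x)^2\mathbf 1_G]\ge\eta^2-16\,\Pp(G^c)^{1/2}\ge\eta^2/2 .
\]
Apply Lemma~\ref{lem:partition} to the law of $M_1$ given $G$. One of the $n$ sets, call it $S$, contains at most $\lfloor J/n\rfloor$ points of $\cZ$. The function $h=\frac12\dist(\cdot,S^c)$ satisfies
\begin{equation}\label{eq:depth}
\E[h(M_1)^2\mathbf 1_G]\ge c\,\eta^2n^{-6}.
\end{equation}
Each of the other sets has positive probability given $G$, so $S^c$ meets $B(0,A/2)$. Hence $h\le A/2$ on that ball.

\textbf{Step 2: stopping inside the region.}
Define
\[
\tau=\inf\{t:h(M_t)\ge(A+1)\sqrt{1-t}\},\qquad s=\sqrt{1-\tau}.
\]
The inequality defining $\tau$ fails at $t=0$ and holds at $t=1$. By continuity, $h(M_\tau)=(A+1)s$. The event $G'=\{\sup_{t\le\tau}\|M_t\|<A/2\}$ contains $G$ and belongs to $\cF_\tau$. Since
\[
h(M_1)\le(A+1)s+\|M_1-M_\tau\|,\qquad\E\big[\|M_1-M_\tau\|^2\mid\cF_\tau\big]\le ds^2,
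\]
inequality \eqref{eq:depth} gives
\begin{equation}\label{eq:time}
\E[s^2\mathbf 1_{G'}]\ge\frac{c\,\eta^2}{n^6(d+L)} .
\end{equation}

\textbf{Step 3: rescaling.}
Work on $G'\cap\{s>0\}$. The ball $D=B(M_\tau,(A+1)s)$ has radius $h(M_\tau)$, so it lies in $S\cap B(0,A)$. Put
\[
M'_t=s^{-1}(M_{\tau+s^2t}-M_\tau),\qquad\cZ'=s^{-1}\big((\cZ\cap D)-M_\tau\big).
\]
Then $\cZ'$ is $\cF_\tau$-measurable and $|\cZ'|\le\lfloor J/n\rfloor$. If $\sup_t\|M'_t\|<A$, then $M$ never leaves $B(0,A)$, and every point outside $D$ is at distance at least $s$ from $M_1$. In that case
\[
\dist(M_1,\cZ)^2\wedge1\ge s^2\big(\dist(M'_1,\cZ')^2\wedge1\big).
\]
Conditioning on $\cF_\tau$, we see that the expectation defining $\err_A(J)$ is at least $\E[s^2\mathbf 1_{G'}]\,\err_A(\lfloor J/n\rfloor)$. Together with \eqref{eq:time}, this proves \eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

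By Proposition~\ref{prop:lower}, $\beta<\infty$ and $\err(J)>0$ for all $J$. We need three lemmas. The first produces rules, and the other two pass between martingales and policies.

\begin{lem}\label{lem:amplify}
For every $b\in(0,\beta)$ there is a rule of order $b$.
\end{lem}

\begin{proof}
Fix $b'\in(b,\beta)$ and let $\theta=1/(1+b)$. There are arbitrarily large $J$ with $\err(J)<\eps:=J^{-b'}$. Let $\cZ$ be a set of at most $J$ points that witnesses this inequality.

\textbf{Step 1: arbitrary starting laws.}
Let $g=\dist(\cdot,\cZ)^2\wedge1$ and $u(t,x)=\inf\E g(x+M_t)$, where $M$ starts at $0$ and satisfies the admissibility bounds on $[0,\infty)$. By dynamic programming \cite[Chapter V]{FS}, $u$ is a continuous viscosity solution of
\[
\partial_tu=\tfrac12\inf_{\eta^2I\preceq\Gamma\preceq I}\operatorname{tr}(\Gamma D^2u)\qquad\text{on }(0,\infty)\times\R^d .
\]
By the parabolic Harnack inequality \cite{KS,Wang}, every nonnegative solution satisfies
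\[
\sup_{\|x\|\le1}u(\tfrac12,x)\le C(d,\rho)\,u(1,0).
\]
Here $u(1,0)<\eps$. Rescale time by $2$, and replace $\cZ$ by $\sqrt2\,\cZ$. Then from every $x$ with $\|x\|\le1$ there is an admissible martingale with
\begin{equation}\label{eq:robust}
\E\big[\dist(M_1,\cZ)^2\wedge1\big]\le C\eps .
\end{equation}
The loss is $2$-Lipschitz, so translates of the martingales chosen for a finite $\eps$-net of starting points serve all starting points. Hence \eqref{eq:robust} can be achieved from any initial law on the closed unit ball.

\textbf{Step 2: stopping.}
Let $t_k=1-4^{-k}$, and let $m$ be the least positive integer with $4^{-m}\le\eps$. Let $\mathbf k$ be the first $k\in\{1,\dots,m\}$ with
\[
\dist(M_{t_k},\cZ)>4\sqrt d\,2^{-k},
\]
and let $\mathbf k=m$ if there is none. Given $\cF_{t_k}$, Chebyshev's inequality gives $\|M_1-M_{t_k}\|\le2\sqrt d\,2^{-k}$ with probability at least $\frac34$. So \eqref{eq:robust} implies
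\begin{equation}\label{eq:level}
\Pp(\mathbf k=k)\,4^{-k}\le C\eps
\end{equation}
for $k<m$. For $k=m$ this holds by the choice of $m$.

Take $r=1$ and $\tau=t_{\mathbf k}$. The label is $(y,2^{-\mathbf k})$, where $y$ is the point of $2^{-\mathbf k}d^{-1/2}\mathbb Z^d$ nearest to $M_\tau$. It remains to bound the sum in Definition~\ref{def:rule}.

\textbf{Step 3: the sum.}
The \emph{height} of a label $(y,2^{-k})$ is $\lceil2^k\dist(y,\cZ\cup\{0\})\rceil$. For each $k$ and $j\ge1$, at most $CJj^d$ labels have height at most $j$. By H\"older's inequality and \eqref{eq:level}, the labels of height at most $\log J$ contribute at most
\[
Cm\,(J\log^dJ)^{1-\theta}\eps^\theta .
\]
This tends to $0$ as $J\to\infty$, because $1-\theta=b\theta<b'\theta$ and $m=O(\log J)$.

On $\{\mathbf k=k\}$, the point $M_{t_{k-1}}$ is within $8\sqrt d\,2^{-k}$ of $\cZ\cup\{0\}$. By \eqref{eq:tail}, a label of height $j$ therefore has probability at most $Ce^{-cj^2}$. So the remaining labels contribute at most $CmJ\sum_{j>\log J}j^de^{-c\theta j^2}$, which also tends to $0$.

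Both bounds are uniform in the initial law. One sufficiently large $J$ thus gives a rule with $S=\frac12$.
\end{proof}

\begin{lem}\label{lem:markov}
Suppose that a rule of order $b$ exists. For all $K\ge2/T$ and $J\ge1$ there are a $K$-policy and a set with $|\cZ|\le J$ such that
\[
\E\dist(a_T,\cZ)^2\le CJ^{-b}/K,\qquad\E\|a_T\|^m\le C_mK^{-m/2}\quad(m\ge1).
\]
The drift is linear, and the volatility is locally Lipschitz in the action.
\end{lem}

\begin{proof}
Let $T'=T-1/K$. On $[0,T']$ use $f=-Ka$ and $\sigma=\sqrt\kappa\,I$. Then $\sqrt{K/\Lambda}\,a_{T'}$ has the law of
\[
\sqrt{K/\Lambda}\,e^{-KT'}a_0+\sqrt v\,G,\qquad v=\tfrac12\eta^2(1-e^{-2KT'})\in[\tfrac14\eta^2,\tfrac12],
\]
with $G$ standard Gaussian and independent of $a_0$. Set $\eps^2=\eta^2J^{-b}/4\le v$, and write this law as that of $\xi+\eps G'$, with $G'$ standard Gaussian and independent of $\xi$. Since $T'\ge T/2$, every moment of $\xi$ is bounded uniformly in $K$ and $J$.

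Take $M$ and $\cZ$ from Lemma~\ref{lem:tree}, with $M$ independent of $G'$. Let $\varphi$ be the density of $\eps G'$, and define
\[
\widehat\Gamma(t,x)=\frac{\E[\Gamma_t\,\varphi(x-M_t)]}{\E[\varphi(x-M_t)]}=\E[\Gamma_t\mid M_t+\eps G'=x].
\]
Then $\eta^2I\preceq\widehat\Gamma\preceq I$. The numerator and denominator have bounded gradients in $x$, and the denominator is bounded below on compact sets, uniformly in $t$. So $\widehat\Gamma^{1/2}$ is bounded and locally Lipschitz in $x$, uniformly in $t$, and the equation
\[
dX_t=\widehat\Gamma^{1/2}(t,X_t)\,dW_t
\]
has a unique strong solution.

The mimicking theorem \cite[Corollary 3.7]{BS} applies to any It\^o process with integrable drift and covariance. It gives a weak solution, with the same one-time marginals, of the equation whose drift and covariance are their conditional expectations given the current position. Apply it to $M+\eps G'$. By uniqueness, if $X_0\sim\xi+\eps G'$, then $X_1\sim M_1+\eps G'$.

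On $(T',T]$ use $f=0$ and
\[
\sigma(t,a)=\sqrt\Lambda\ \widehat\Gamma^{1/2}\big(K(t-T'),\sqrt{K/\Lambda}\,a\big).
\]
Then $a_T\sim\sqrt{\Lambda/K}\,(M_1+\eps G')$. The first bound follows from Lemma~\ref{lem:tree} and the choice of $\eps$. The second follows from \eqref{eq:tail} and the moment bounds for $\xi$.
\end{proof}

\begin{lem}\label{lem:drift}
For every $p>1$ there is $c>0$ such that $\cE(K,J)\ge c\,\err(J)^p/K$ for all $K\ge2/T$ and $J\ge1$. The same holds when both infima are restricted to isotropic noise.
\end{lem}

\begin{proof}
Fix a $K$-policy and a set with $|\cZ|\le J$. Let $h\in(0,1]$ be a small constant with $\Lambda hT/2\le R^2$, and put $\delta=h/K$. Then $\delta<T$ and $\Lambda\delta\le R^2$.

Condition on $\cF_{T-\delta}$. Let $\phi$ solve $\dot\phi_t=f(t,\phi_t)$ with $\phi_{T-\delta}=a_{T-\delta}$, and set
\[
Y_t=\frac{a_{T-\delta+\delta t}-\phi_{T-\delta+\delta t}}{\sqrt{\Lambda\delta}},\qquad\cZ'=\frac{\cZ-\phi_T}{\sqrt{\Lambda\delta}} .
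\]
Then $Y_0=0$ and $dY_t=v_t\,dt+dM_t$, where $M$ is admissible, $M_0=0$ and $\|v_t\|\le h\|Y_t\|$. Gronwall's inequality gives $\sup\|Y\|\le e\sup\|M\|$.

Let $U=-\int\langle\Gamma_t^{-1}v_t,dM_t\rangle$, so that $\langle U\rangle_1\le e^2\rho h^2\sup\|M\|^2$. Let $p'$ be the exponent conjugate to $p$. By \eqref{eq:tail}, we can choose $h$ so small that $\E\exp(2p'^2\langle U\rangle_1)\le C$. Then Novikov's condition holds, and the Cauchy--Schwarz inequality shows that $D=\exp(U_1-\frac12\langle U\rangle_1)$ satisfies $\E D^{p'}\le C$.

Under the measure with density $D$, the process $Y$ is an admissible martingale with the same covariance $\Gamma$. For $g=\dist(Y_1,\cZ')^2\wedge1$, H\"older's inequality and $g^p\le g$ give
\[
\err(J)\le\E[Dg]\le C(\E g)^{1/p}.
\]
Since $\dist(a_T,\cZ)^2\wedge R^2\ge\Lambda\delta\,g$, averaging over $\cF_{T-\delta}$ proves the claim. No step affects isotropy.
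\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Lemmas~\ref{lem:amplify} and~\ref{lem:tree} give $\err(J)\le C_bJ^{-b}$ for every $b\in(0,\beta)$ and all $J$. So the limit in \eqref{eq:beta} exists. Lemmas~\ref{lem:amplify} and~\ref{lem:markov} give the upper bound on $\cE$. The definition of $\beta$ and the positivity of $\err$ give $\err(J)\ge cJ^{-\beta-\eps/2}$ for all $J$. Lemma~\ref{lem:drift}, with $p$ close to $1$, then gives the lower bound.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\subsection{Proof of Proposition~\ref{prop:strict}}

Independent coordinates and product target sets give $\beta_d\ge\beta_1/d$. So let $d=1$. Put $\delta=1-\eta^2>0$, $v=1-\delta/2$ and $\gamma=\delta/300$. We first fix a large $m\ge2$ and then a large integer $\lambda\ge3$, both depending only on $\delta$.

\textbf{Step 1: a bias at each scale.}
Given $k$, we use $k$ consecutive stages, the last of which ends at time $1$. Stage $j$ occupies $[s_{j-1},s_j]$ and has length $(m+1)\lambda^{-2j}$. For large $\lambda$ we have $s_0>0$, and before $s_0$ we use the variance $v$.

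During stage $j$, write $U=\lambda^jM$ and measure time in units of $\lambda^{-2j}$. Use the variance $v$ for time $m$, and then the variance $v-\frac\delta2\cos U\in[\eta^2,1]$ for time $1$.

Condition on $\cF_{s_{j-1}}$. After the first part of the stage, $|\E\cos U|\le e^{-m/4}$ and $|\E\cos2U|\le e^{-m}\le\frac14$. During the second part, It\^o's formula gives
\[
\frac d{dt}\E\cos2U\ge-2,\qquad
\frac d{dt}\E\cos U=-\frac v2\,\E\cos U+\frac\delta4\,\E\cos^2U .
\]
The first inequality shows that $\E\cos^2U\ge\frac14$ for a time $\frac18$. The second identity then gives, for large $m$,
\[
\E\big[\cos(\lambda^jM_{s_j})\mid\cF_{s_{j-1}}\big]\ge\frac{e^{-1/2}\delta}{128}-e^{-m/4}\ge\gamma .
\]

\textbf{Step 2: a small set of large probability.}
Let $c_1=\gamma^2/32$ and $H(y)=\sum_{j=1}^k\cos(\lambda^jy)$. By the Azuma--Hoeffding inequality, $\sum_j\cos(\lambda^jM_{s_j})\ge3\gamma k/4$ except with probability $e^{-c_1k}$. This sum differs from $H(M_1)$ by at most
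\[
\sum_{j=1}^k\lambda^j|M_1-M_{s_j}|\le\frac1{\lambda-1}\sum_{i=1}^k\Delta_i,\qquad\Delta_i:=\lambda^i|M_{s_i}-M_{s_{i-1}}| .
\]
We have $\E[e^{\Delta_i}\mid\cF_{s_{i-1}}]\le2e^{(m+1)/2}$. So for large $\lambda$, the difference exceeds $\gamma k/4$ with probability at most $e^{-k}$. Hence
\[
\Pp\big(H(M_1)<\gamma k/2\big)\le2e^{-c_1k}.
\]

By convexity, $e^{t\cos y}\le\cosh t+\sinh t\cos y$. Every nonempty product of distinct functions $\cos(\lambda^jy)$ has mean zero over a period. So $e^{tH}$ has mean at most $(\cosh t)^k\le e^{kt^2/2}$. Taking $t=\gamma/4$, the set $\{H\ge\gamma k/4\}$ occupies a fraction at most $e^{-c_1k}$ of each period.

\textbf{Step 3: the target set.}
Let $h=\lambda^{-k}e^{-c_1k}$ and
\[
\cZ=[-k,k]\cap\Big(\lambda^{-k}\mathbb Z\ \cup\ \{z\in h\mathbb Z:H(z)\ge\gamma k/2-2\}\Big).
\]
The function $H$ varies by at most $2$ on an interval of length $h$. For large $k$, each point $z$ of the second kind therefore has $[z,z+h)\subset\{H\ge\gamma k/4\}$. It follows that $|\cZ|\le Ck\lambda^k$.

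If $|M_1|\le k-1$, then $\dist(M_1,\cZ)\le\lambda^{-k}$. If also $H(M_1)\ge\gamma k/2$, then $\dist(M_1,\cZ)\le h$. Thus
\[
\E\big[\dist(M_1,\cZ)^2\wedge1\big]\le h^2+2e^{-c_1k}\lambda^{-2k}+2e^{-(k-1)^2/2}\le C\lambda^{-2k}e^{-c_1k}.
\]
Letting $k\to\infty$ gives $\beta_1\ge2+c_1/\log\lambda>2$.\qed

\subsection{Proof of Proposition~\ref{prop:iso}}

Let $M$ be admissible with $M_0=0$ and $\Gamma_t=\gamma_tI$. By L\'evy's characterization, $M_t=W_{\int_0^t\gamma_s\,ds}$ for a standard Brownian motion $W$ in $\R^d$, on a possibly enlarged space. The clock at $t=1$ is at least $\eta^2$.

Brownian motion started at $x$ ever comes within distance $u$ of $z$ with probability at most $(u/\|x-z\|)^{d-2}$. The Markov property at time $\eta^2$ gives
\[
\Pp\big(\dist(M_1,\cZ)\le u\big)\le Ju^{d-2}\sup_z\E\|W_{\eta^2}-z\|^{2-d}\le CJu^{d-2}.
\]
For $u=cJ^{-1/(d-2)}\le1$, this is at most $\frac12$. So the isotropic version of $\err(J)$ is at least $cJ^{-2/(d-2)}$. Now apply Lemma~\ref{lem:drift} with $p$ close to $1$.\qed

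\subsection{Proof of Corollary~\ref{cor:bandit}}

Choose $g\in(0,pd/2)$ and $b\in(0,\beta)$ with $gb\ge p'$, and put $\alpha=2g/(pd)<1$.

\textbf{Step 1: the set and the upper bound.}
For each $j\ge0$ with $K_j:=2^j\ge2/T$, apply Lemmas~\ref{lem:amplify} and~\ref{lem:markov} with budget $K_j$ and $J=\lceil K_j^g\rceil$. From the resulting set, delete all points of norm larger than $K_j^{-\alpha/2}$, and add the origin. Call the new set $\cZ_j$.

If $\|a_T\|\le\frac12K_j^{-\alpha/2}$, the origin is closer to $a_T$ than every deleted point, so the distance to the set does not increase. By the moment bounds in Lemma~\ref{lem:markov} and $\alpha<1$, the probability of the complementary event decays faster than every power of $K_j$. Hence
\[
\E\big[\dist(a_T,\cZ_j)^2\wedge R^2\big]\le CK_j^{-1-p'}.
\]
The set $\cZ=\bigcup_j\cZ_j$ is countable and compact, since it is bounded, contains the origin and can accumulate only there. A $K_j$-policy is also a $K$-policy for $K_j\le K<2K_j$. This proves (ii).

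\textbf{Step 2: additive noise.}
With additive noise and $K>1/T$, the law of $a_T$ has a density bounded by $C(d,\kappa)K^{d/2}$. This is \cite[Lemma A.2]{VXZZ}, combined with the rescaling of the final window in \cite[Appendix A.4]{VXZZ}. Choose $c_0>0$, depending only on $d$ and $\kappa$, such that $\Pp(\|a_T\|\le2c_0K^{-1/2})\le\frac14$.

A point of $\cZ$ with norm larger than $c_0K^{-1/2}$ belongs to some $\cZ_j$ with $K_j^\alpha\le K/c_0^2$. So there are at most $CK^{g/\alpha}=CK^{pd/2}$ such points. Let $u=c_2K^{-(1+p)/2}$. The balls of radius $u$ around these points have total probability at most $Cc_2^d$, which is at most $\frac14$ for small $c_2$.

For large $K$ we have $u\le c_0K^{-1/2}$ and $u\le R$. Then $\dist(a_T,\cZ)\ge u$ with probability at least $\frac12$, and the value gap is at least $u^2/2$. This proves (i).\qed

\end{document}
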